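# Agnostic ranking on graphs: a dichotomy for quadratic regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for ranking the vertices of a graph combine a quadratic regularizer with a convex substitute for the ranking error, which is itself NP-hard to minimize. The substitution gives up any guarantee relative to the best smooth ranking. We ask which regularizers allow this guarantee to be recovered in polynomial time, with no assumption on the preferences. We show that every sum of squares involving two vertices at a time does so, including the unnormalized, normalized, directed and signed Laplacians. For these regularizers one semidefinite program attains, on every graph and up to logarithmic factors, the minimax rate of computationally unbounded learners. It returns a pairwise rule in general, and a ranking function when the preferences come from labels. Assuming that noisy XOR is hard, we then classify all regularizers built from finitely many local terms, and all families of nondecreasing functions of the Laplacian. For example, the $p$th power of the Laplacian is tractable exactly when $p\le1$, and PageRank kernels are tractable while diffusion kernels are not. In each intractable case there are instances on $n$ vertices where about $n^\delta$ labels suffice statistically, yet an efficient learner with $n^{1-\delta}$ labels does essentially no better than a constant ranking.

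**Keywords** Graphs · Ranking · Agnostic learning · Graph regularization · Computational hardness

## 1 Introduction

Genes in an interaction network, compounds in a similarity graph and customers in a social network often have to be ranked from a few examples. The examples come from assays, clicks or human judgments, so they are noisy and may contradict one another. A learner should do nearly as well as the best ranking that is smooth on the graph, whatever process produced the examples. This is the *agnostic* requirement.

Agarwal (2006, 2010) formulated ranking on graphs as the minimization of the ranking error plus a quadratic regularizer. Because that problem is NP-hard, the error is replaced by a hinge loss. The resulting generalization bound compares the learned function with its own empirical margin error, and does not say that this error is close to the smallest possible. Indeed, standard convex pairwise losses can be inconsistent even for acyclic preferences (Duchi et al. 2010). For general kernels the obstacle goes beyond surrogate losses, since agnostic learning with a margin is cryptographically hard (Shalev-Shwartz et al. 2011).

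In this paper we show that graph Laplacians escape this obstacle. For every Laplacian, and more generally for every *pairwise* regularizer, a polynomial-time learner competes with the best smooth ranking in the ranking error itself. Its rate is optimal for the given graph, up to logarithmic factors (Theorems 1–3). These results are unconditional.

Agarwal's framework also admits other quadratic regularizers, such as diffusion and random walk kernels (Kondor and Lafferty 2002; Smola and Kondor 2003) and iterated Laplacians (Zhou and Belkin 2011). We prove two dichotomies for such alternatives (Theorems 4 and 5). A local or spectral family either is essentially pairwise, and our algorithm applies, or has a nearly maximal gap between statistical and efficient learning. The second alternative rests on the hardness of noisy XOR.

The closest algorithmic results concern matrix prediction. Hazan et al. (2012) compete efficiently with all orderings of $n$ objects. They use no graph, and their bound needs more than $n$ preferences. Herbster et al. (2020) add Laplacian side information, and bound the regret against matrices that have bounded factors of small energy. We use factors of the same kind. The new points are that comparisons of smooth scores can be assembled from such factors, even with degree normalization and signs, and that this gives the optimal rate of each graph. Saha et al. (2019) bound the number of preferences needed for graph ranking by a kernel method, assuming a true underlying ranking. On the negative side, we use the reduction method of Daniely et al. (2013) and the polynomial encoding of XOR of Daniely (2016). Our contribution there is to realize that encoding in every local or spectral family that the algorithm does not cover.

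Section 2 sets up the problem and Sect. 3 gives the algorithm. Section 4 states its generalization properties, Sect. 5 states the dichotomies, and Sect. 6 concludes. The proofs are in the appendices.

## 2 Problem formulation

Let $V$ be a set of $n\ge2$ vertices. A *regularizer* is a positive semidefinite matrix $S$ indexed by $V$, and we write $S(f)=f^TSf$. An instance also includes an integer $N\ge\max\{n,\|S\|\}$, which bounds all magnitudes. The smooth ranking functions are
$$\mathcal F=\{f\in\mathbb R^V:\ S(f)\le1,\ \|f\|_\infty\le N\}.$$

A *preference* is a triple $(u,v,\tau)$ with $\tau\in[0,1]$. It says that $u$ should be ranked above $v$, with penalty $\tau$ for a mistake. The learner receives $S$, $N$ and a preference graph consisting of $m$ independent draws $(u_i,v_i,\tau_i)$ from an arbitrary unknown distribution $\mathcal D$.

Following Cohen et al. (1999) and Clémençon et al. (2008), we let the learner return a *ranking rule*, which is an antisymmetric map $\rho:V\times V\to[-1,1]$. The rule places $u$ above $v$ with probability $(1+\rho(u,v))/2$. A ranking function $f$ is identified with the rule $\operatorname{sign}(f_u-f_v)$. Define
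$$\mathrm{er}(\rho)=\mathbf E_{\mathcal D}\Big[\tau\,\frac{1-\rho(u,v)}2\Big],\qquad \mathrm{opt}=\inf_{f\in\mathcal F}\mathbf E_{\mathcal D}\big[\tau\,\mathbf I_{\{f_u-f_v<1\}}\big].$$
The *excess error* of a learner is its expected error minus $\mathrm{opt}$. A norm budget $B$ and a margin $\gamma$ are handled by replacing $S$ with $\gamma^2S/B$.

A learner is *efficient* if it runs in time polynomial in $N$ and $m$, reading real inputs to polynomially many bits. We put $\Lambda=\ln(2Nm)$, and write $C,c$ for positive absolute constants.

**Example 1** (Preferences from Labels) Let $(v,y)$ and $(v',y')$ be independent draws from a distribution on $V\times[0,1]$. Prefer the vertex with the larger label, with penalty $|y-y'|$. This covers binary, ordinal and real-valued labels, and $\mathrm{er}(f)$ is then the expected ranking error of Agarwal (2010).

**Example 2** (Pairwise Regularizers) We call $S$ *pairwise* if
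$$S(f)=\sum_e(a_ef_{u_e}+b_ef_{v_e})^2$$
for some real $a_e,b_e$ and vertices $u_e\ne v_e$. The unnormalized Laplacian, the normalized Laplacian $\widetilde L$ and their signed versions are pairwise. So is the directed Laplacian of Chung (2005), which is the normalized Laplacian of the symmetrized stationary flow.

For $\Delta\ge1$, we call $S$ *$\Delta$-pairwise* if some pairwise $T_0$ satisfies
$$\Delta^{-1}S\preceq T_0\preceq S+N^{-3}I. \tag{1}$$

## 3 Ranking by semidefinite programming

We keep the discrete loss and relax the ranking function. The relaxation is the basic semidefinite program for constraint satisfaction (see Raghavendra 2008). As in Rakhlin and Sridharan (2015) and Barak and Moitra (2016), its feasible set serves directly as the hypothesis class.

Let $\mathcal A=\frac1{2N}\mathbb Z\cap[-N,N]$. Consider matrices $X\succeq0$ indexed by $V\times\mathcal A$ such that
$$X_{ua,vb}\ge0,\qquad \sum_{a,b}X_{ua,vb}=1,\qquad X_{ua,ub}=0\ \ (a\ne b).$$
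Each block of $X$ is a probability distribution for a pair of scores. We write $\widetilde{\mathbf E}_X\phi(f_u,f_v)=\sum_{a,b}X_{ua,vb}\,\phi(a,b)$. Let $\mathcal X$ be the set of these matrices that also satisfy
$$\sum_{u,v}S_{uv}\,\widetilde{\mathbf E}_X[f_uf_v]\le2.$$
The algorithm solves
$$\min_{X\in\mathcal X}\ \frac1m\sum_{i=1}^m\tau_i\,\widetilde{\mathbf E}_X\mathbf I_{\{f_{u_i}-f_{v_i}<1/2\}} \tag{2}$$
to within $1/m$, and returns $\hat\rho(u,v)=\widetilde{\mathbf E}_X\operatorname{sign}(f_u-f_v)$.

The program has polynomial size and a bounded feasible set. Mixing the constant score $0$ with independent uniform scores, the latter with weight $N^{-4}$, gives a point at inverse polynomial distance from the relative boundary. Standard methods therefore solve (2) efficiently. The algorithm does not need to know $T_0$ or $\Delta$.

## 4 Generalization properties

We first identify the rate that an unbounded learner can achieve. For $U\subseteq V$, let
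$$\kappa_U(S)=\sup\{f_v^2:\ v\in V,\ f|_U=0,\ S(f)\le1\},\qquad d(S)=\min_{U\ne\emptyset}\big(|U|+\kappa_U(S)\big).$$
Write $S_W$ for the principal submatrix on $W=V\setminus U$. If it is nonsingular, then $\kappa_U(S)=\max_v(S_W^{-1})_{vv}$. For an unnormalized Laplacian this is the largest effective resistance from a vertex to $U$. We always have $1\le d(S)\le n$.

**Theorem 1** (Minimax Rate) *For every regularizer $S$, some learner, not necessarily efficient, has excess error at most $C\sqrt{d(S)\ln N/m}$ for all $\mathcal D$. If $d(S)\ge16$, then every learner has excess error at least $c\min\{1,\sqrt{d(S)/m}\}$ for some $\mathcal D$.*

This benchmark is proved by standard methods in Appendix A. Our main result is that it can be met efficiently.

**Theorem 2** (Efficient Agnostic Ranking) *If $S$ is $\Delta$-pairwise, then for every $\mathcal D$ the algorithm of Sect. 3 satisfies*
$$\mathbf E\,\mathrm{er}(\hat\rho)\le\mathrm{opt}+C\Lambda^{9/2}\sqrt{\frac{\Delta\,d(S)}m}. \tag{3}$$
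*In particular, (3) holds with $\Delta=1$ for every Laplacian of Example 2, on every graph.*

The proof is in Appendix B. It starts from the fact that contractions of the scores do not increase Laplacian energy (Beurling and Deny 1958). This fact is checked two vertices at a time, so it survives the relaxation. We write a comparison of two scores as a combination of products of Lipschitz functions. Degree normalization multiplies each score by a different factor, so the expansion uses the multiplicative characters $|x|^{\mathrm it}$. Signed edges require an additional inequality (Lemma 3).

For general preferences, the output cannot be required to be a ranking function. With $S=0$ and $N=n$, an efficient learner of that kind satisfying (3) would solve minimum feedback arc set in randomized polynomial time. With labels this obstruction disappears.

**Theorem 3** (Ranking Functions from Labels) *In the setting of Example 1, if $S$ is $\Delta$-pairwise, an efficient learner given $3m$ labeled vertices returns a ranking function $\hat f:V\to\mathbb R$ that satisfies (3).*

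The proof, in Appendix C, adapts the QuickSort reduction of Ailon and Mohri (2010).

To compare with Agarwal (2010), let the graph be connected and let $S=\gamma^2\widetilde L/B$. Let $h>0$ span the null space, and let $u$ maximize $h_u$. If $f_u=0$, then $f_v=f^\perp_v-(h_v/h_u)f^\perp_u$, where $f^\perp$ is the component of $f$ orthogonal to $h$. Hence
$$d(S)\le1+4B\gamma^{-2}\max_i\widetilde L^+_{ii}.$$
Thus $d(S)$ is controlled by the quantity in the earlier bounds, and it can be much smaller. On a path with $B=\gamma=1$, we have $d(S)=O(\sqrt n)$, whereas $\max_i\widetilde L^+_{ii}$ is of order $n$.

## 5 Ranking with other regularizers

Call a family of regularizers *tractable* if some efficient learner has, for every $\varepsilon>0$, excess error at most $C_\varepsilon(Nm)^\varepsilon\sqrt{d(S)/m}$ on all its instances.

Call the family *intractable* if, for every $\delta\in(0,1/10)$ and every efficient learner, it has instances with binary labels, $n$ arbitrarily large and $N\le n^{O(1)}$, on which
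$$d(S)\le n^\delta,\qquad \mathrm{opt}\le\delta,\qquad \mathbf E\,\mathrm{er}\ge\tfrac14-\delta\quad\text{for }m=\lceil n^{1-\delta}\rceil .$$
With binary labels, a constant ranking function has error at most $1/4$. By Theorem 1, an unbounded learner reaches error $2\delta$ on these instances from $O_\delta(n^\delta\ln n)$ examples. No family is both tractable and intractable.

Our intractability results use the following hypothesis, also known as the hardness of sparse parity with noise. See Alekhnovich (2003) and Daniely (2016) for hypotheses of this type and the evidence for them. Known polynomial-time algorithms need about $\nu^{k/2}$ equations.

**Hypothesis** (Noisy XOR) *There is $c_0>0$ such that the following holds for every $\eta\in(0,1/2)$ and all sufficiently large $k$. Draw $P=\lceil\nu^{c_0k}\rceil$ independent uniform $k$-tuples $e$ of distinct elements of $\{1,\dots,\nu\}$. In the planted case, draw a uniform $x\in\{\pm1\}^\nu$ and let $y_e=\prod_{i\in e}x_i$, negated independently with probability $\eta$. In the null case, let the $y_e$ be independent uniform signs. Then polynomial-size circuits distinguish the two cases with advantage $o(1)$ as $\nu\to\infty$.*

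Let $\mathcal Q$ be a finite set of positive semidefinite quadratic forms. Its *local family* consists of all nonnegative combinations of these forms, each applied to the scores of some tuple of vertices.

**Theorem 4** (Dichotomy for Local Regularizers) *If the null space of every form in $\mathcal Q$ is defined by linear equations in at most two variables each, then the local family of $\mathcal Q$ is tractable. Otherwise, under the Hypothesis, it is intractable.*

For example, sums of second differences $(f_u-2f_v+f_w)^2$ are intractable.

Next let $\mathcal R$ be any set of nondecreasing functions $r:[0,1]\to[0,\infty)$. Its *spectral family* consists of all positive multiples of $r(\widetilde L)$, where $r\in\mathcal R$ and $\widetilde L$ is the normalized Laplacian of a weighted graph with $\|\widetilde L\|\le1$. Self-loops are allowed. Any graph can be brought to this form by adding loops that halve $\widetilde L$.

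**Theorem 5** (Dichotomy for Spectral Regularizers) *Suppose that for every $\varepsilon>0$ there is $C_\varepsilon\ge1$ with*
$$r(t)\le C_\varepsilon\,(t/s)^{1+\varepsilon}\,r(s)\qquad\text{for all }r\in\mathcal R,\ 0<s<t\le1. \tag{4}$$
*Then the spectral family of $\mathcal R$ is tractable. Otherwise, under the Hypothesis, it is intractable.*

Both theorems are proved in Appendix D. Theorem 5 classifies the usual graph kernels as follows.

| Family | Functions $r(x)$ | Status |
|---|---|---|
| Laplacian and fractional powers | $x^p$, $0<p\le1$ | tractable |
| Regularized Laplacian (PageRank) | $1+\sigma x$, all $\sigma>0$ | tractable |
| Higher powers | $x^p$, any fixed $p>1$ | intractable |
| Diffusion | $e^{\sigma x}$, all $\sigma>0$ | intractable |
| Multi-step random walk | $(2-x)^{-p}$, all $p\in\mathbb N$ | intractable |

## 6 Conclusion

The NP-hardness of the ranking error does not prevent efficient agnostic ranking with a graph Laplacian, and it costs at most logarithmic factors in the number of preferences. Under the Hypothesis, local and spectral families that are not essentially pairwise lose this property almost completely.

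Several questions remain. The dichotomies do not classify arbitrary families of matrices, and the hard instances use specially constructed graphs, so higher-order regularizers may be easier on restricted classes such as grids. The program (2) is large, and its running time is polynomial in $N$ rather than in $\log N$. Finally, we have not tried to optimize the logarithmic factor in (3).

## Appendix A: Proof of Theorem 1

Throughout, $\sigma_i,\sigma_i'$ are independent uniform signs.

**Lemma 1** *Let $M\ge2$ and $B\ge1$, and let $A\succeq0$ have order and norm at most $M$. Put $\mathcal Z=\{z:A(z)\le B^2,\ \|z\|_\infty\le M\}$. If $F_i:\mathbb R^2\to[-b,b]$ are $\lambda$-Lipschitz, then for any indices $u_i,v_i$,*
$$\mathbf E\sup_{z\in\mathcal Z}\sum_{i=1}^m\sigma_iF_i(z_{u_i},z_{v_i})\le C\big(\lambda B+b\sqrt{\ln M}\big)\sqrt{d(A)\,m}.$$

*Proof* Let $U$ attain $d(A)$. Partition $\mathcal Z$ into at most $(2M^2+1)^{|U|}$ cells, within each of which every coordinate in $U$ varies by at most $1/M$.

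Fix a cell and a point $z^0$ in it. For $z$ in the cell, write $z-z^0=e+w$, where $e$ is supported on $U$ and $w$ vanishes on $U$. Then $\|e\|_2^2\le1/M$, so $A(e)\le1$ and $A(w)\le(2B+1)^2$. By Cauchy–Schwarz,
$$\mathbf E\sup_z\sum_i\sigma_iz_{u_i}\le\sqrt m+(2B+1)\sqrt{\kappa_U(A)\,m}$$
over the cell, and likewise for the $v_i$. The vector contraction inequality (Maurer 2016) states that
$$\mathbf E\sup_z\sum_i\sigma_iF_i(z_{u_i},z_{v_i})\le\sqrt2\,\lambda\,\mathbf E\sup_z\sum_i(\sigma_iz_{u_i}+\sigma_i'z_{v_i}).$$
So each cell has expected supremum at most $C\lambda B\sqrt{d(A)m}$. By bounded differences, this supremum is sub-Gaussian about its mean with variance proxy $b^2m$. Taking the maximum over cells adds at most $b\sqrt{2m|U|\ln(2M^2+1)}$. □

*Upper bound.* Minimize over $\mathcal F$ the empirical average of $\tau\min\{1,(1-f_u+f_v)_+\}$. This loss lies between $\tau\mathbf I_{\{f_u\le f_v\}}$ and $\tau\mathbf I_{\{f_u-f_v<1\}}$. Symmetrization and Lemma 1, with $M=N$ and $B=1$, give the claim.

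*Lower bound.* We use a maximal volume argument (cf. Goreinov and Tyrtyshnikov 2001). Let $d=d(S)$, choose $W\subseteq V$ to maximize $(d/2)^{|W|}\det S_W$, and let $U=V\setminus W$. The empty determinant is $1$, so $S_W$ is nonsingular. Comparing $W$ with $W\setminus\{v\}$ gives $(S_W^{-1})_{vv}\le d/2$. Hence $d\le\max\{|U|,1\}+d/2$, and so $|U|\ge d/2$.

For $u\in U$, let $\varphi_u$ minimize $S$ among functions equal to $1$ at $u$ and $0$ on $U\setminus\{u\}$. The Schur complement formulas and the maximality of $W$ give, for $v\in W$,
$$S(\varphi_u)=\frac{\det S_{W\cup\{u\}}}{\det S_W}\le\frac2d,\qquad \varphi_u(v)^2+S(\varphi_u)(S_W^{-1})_{vv}=\frac{\det S_{(W\cup\{u\})\setminus\{v\}}}{\det S_W}\le1.$$
In particular $\|\varphi_u\|_\infty\le1$.

Let $k=\lfloor d/8\rfloor$, choose distinct $u_0,\dots,u_{2k}\in U$, and put $f_\sigma=\sum_{i=1}^{2k}\sigma_i\varphi_{u_i}$. Then $\mathbf E\,S(f_\sigma)\le1/2$ and $\|f_\sigma\|_\infty\le2k\le N$. So at least half of the sign vectors give $f_\sigma\in\mathcal F$. Since $\sum_{j<k}\binom{2k}j<2^{2k-1}$, Sauer's lemma shows that these vectors shatter $k$ indices.

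We have $f_\sigma(u_i)-f_\sigma(u_0)=\sigma_i$. Preferences with $\tau=1$ on the $k$ corresponding pairs $\{u_i,u_0\}$ therefore contain agnostic classification on $k$ shattered points. That problem has minimax excess error at least $c\min\{1,\sqrt{k/m}\}$ (Devroye et al. 1996, Chap. 14). □

## Appendix B: Proof of Theorem 2

### B.1 A normal form

For a symmetric matrix $T$, let $\overline T$ have the same diagonal and off-diagonal entries $-|T_{uv}|$. If $\overline T\succ0$, expanding both inverses in Neumann series gives Ostrowski's inequality
$$|(T^{-1})_{uv}|\le(\overline T^{-1})_{uv}. \tag{5}$$
The next lemma is the known link between pairwise forms and diagonal dominance (Boman et al. 2005).

**Lemma 2** *Suppose $\overline T\succ0$, and let $h=\overline T^{-1}\mathbf 1$. Then $h_u\ge1/T_{uu}$. With $g_u=f_u/h_u$, $w_{uv}=|T_{uv}|h_uh_v$ and suitable signs $\epsilon_{uv}$,*
$$T(f)=\sum_{u<v}w_{uv}(g_u-\epsilon_{uv}g_v)^2+\sum_uh_ug_u^2. \tag{6}$$
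*The same formula with all $\epsilon_{uv}=1$ gives $\overline T(f)$.*

*Proof* By (5), $h\ge0$. Also $T_{uu}h_u=1+\sum_{v\ne u}|T_{uv}|h_v$. This proves the first claim, and it gives (6) on expanding with $\epsilon_{uv}=-\operatorname{sign}T_{uv}$. □

Odd contractions of $g$ do not increase (6). Even contractions control only $\overline T$, and $d(\overline T)$ can be much larger than $d(T)$. The following lemma removes this difficulty.

**Lemma 3** *If $\overline T\succ0$, there is a diagonal matrix $D$ with $0\preceq D\preceq T$ and $d(\overline T+D)\le2d(T)$.*

*Proof* Let $U$ attain $d(T)$, and put $W=V\setminus U$ and $\kappa=\kappa_U(T)$. If $W=\emptyset$, take $D=0$. Otherwise let $D$ maximize $\ln\det(\overline T_W+D_W)-2\kappa\operatorname{tr}D$ over nonnegative diagonal matrices supported on $W$. At the maximum,
$$\big((\overline T_W+D_W)^{-1}\big)_{vv}\le2\kappa,\qquad\text{with equality if }D_{vv}>0.$$
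This gives $d(\overline T+D)\le2d(T)$. It remains to show that $D\preceq T$.

For $R\subseteq W$, let $A$ and $A'$ be the Schur complements of $T$ and $\overline T$ obtained by eliminating $W\setminus R$. Applying (5) to the eliminated block gives $A_{uu}\ge A'_{uu}$, and $|A_{uv}|\le-A'_{uv}$ for $u\ne v$. Since $A'$ is nonnegative on the vector $(|f_u|)_{u\in U\cup R}$,
$$T(f)\ge A(f|_{U\cup R})\ge\sum_{v\in R}(A_{vv}-A'_{vv})f_v^2. \tag{7}$$

Now draw $R$ with probability
$$p(R)=\frac{\det\overline T_{W\setminus R}\,\prod_{v\in R}D_{vv}}{\det(\overline T_W+D_W)},$$
as for the roots of a random spanning forest (Avena and Gaudillière 2018). These numbers sum to one by the expansion of the determinant. Differentiating that expansion gives
$$\Pr(v\in R)=D_{vv}\big((\overline T_W+D_W)^{-1}\big)_{vv}=2\kappa D_{vv}.$$

For $v\in R$, the number $A_{vv}$ is the $T$-energy of a function that vanishes on $U$ and equals $1$ at $v$. So $A_{vv}\ge1/\kappa$, and $\mathbf E[\mathbf I_{\{v\in R\}}A_{vv}]\ge2D_{vv}$. The determinant formula for $A'_{vv}$ gives $p(R)A'_{vv}=D_{vv}\,p(R\setminus\{v\})$, so $\mathbf E[\mathbf I_{\{v\in R\}}A'_{vv}]\le D_{vv}$. Averaging (7) yields $T\succeq D$. □

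From now on, $T=T_0+N^{-3}I$ with $T_0$ as in (1). Then $d(T)\le\Delta\,d(S)$ and $\|T\|\le2N$. Moreover
$$\overline{T_0}(f)\ge\sum_e\big(|a_ef_{u_e}|-|b_ef_{v_e}|\big)^2\ge0,$$
so $\overline T\succeq N^{-3}I$. Take $h$ and $D$ from Lemmas 2 and 3. We have $1/(2N)\le h_u\le N^4$ and $\|\overline T+D\|\le\operatorname{tr}T+\|T\|\le4N^2$.

Write $h_u=c_u\beta_u$, where $\beta_u$ is a power of two and $c_u\in[1,2)$. The $\beta_u$ take $O(\Lambda)$ values. Put $\bar f_u=f_u/c_u=\beta_ug_u$.

### B.2 Products of Lipschitz functions

Let $x_{ua}$ be Gram vectors for $X\in\mathcal X$, and put $[\phi(f_u)]=\sum_a\phi(a)x_{ua}$. Then
$$\big\langle[\phi(f_u)],[\phi'(f_v)]\big\rangle=\widetilde{\mathbf E}_X\big[\phi(f_u)\phi'(f_v)\big].$$
The vectors $\sum_ax_{ua}$, $u\in V$, have all inner products equal to $1$, so they coincide. Hence the marginal distribution of $f_u$ is the same in every block.

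For a vector-valued function $Z$, write $A(Z)=\sum_{u,v}A_{uv}\langle Z_u,Z_v\rangle$. This respects the order $\preceq$, and (6) extends to it with squared norms in place of squares. By (1),
$$T([f])\le S([f])+2N^{-3}nN^2\le4. \tag{8}$$

**Lemma 4** *Let $\lambda\ge1$. Let $\omega,\omega':\mathbb R\to\mathbb C$ be $\lambda$-Lipschitz, bounded by $1$ in modulus, and zero at $0$. For any vertices $u_i,v_i$, possibly equal, and any complex $a_i$ with $|a_i|\le1$,*
$$\mathbf E\sup_{X\in\mathcal X}\sum_{i=1}^m\sigma_i\operatorname{Re}\Big(a_i\,\widetilde{\mathbf E}_X\big[\omega(\bar f_{u_i})\,\omega'(\bar f_{v_i})\big]\Big)\le C\lambda\Lambda^{5/2}\sqrt{d(T)\,m}.$$

*Proof* At the cost of a constant factor, assume that everything is real and that each of $\omega,\omega'$ is odd or even. Group the indices $i$ by the pair $(\beta_{u_i},\beta_{v_i})$. There are $O(\Lambda^2)$ groups. By Cauchy–Schwarz, it suffices to prove the bound $C\lambda\Lambda^{3/2}\sqrt{d(T)m'}$ for a group of size $m'\ge1$, say with pair $(\beta,\beta')$.

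For every $u\in V$, define
$$Z_u=(h_u/\beta)\,[\omega(\beta g_u)],$$
and define $Z'$ in the same way from $\omega',\beta'$. All these vectors have norm $N^{O(1)}$. For $i$ in the group, $Z_{u_i}=c_{u_i}[\omega(\bar f_{u_i})]$ and $Z'_{v_i}=c_{v_i}[\omega'(\bar f_{v_i})]$ have norm at most $2$. The sum to be bounded is therefore $\sum_i\sigma_ia_i'\langle Z_{u_i},Z'_{v_i}\rangle$, with $|a_i'|\le1$.

We bound the energy of $Z$. Suppose first that $\omega$ is odd. Then $|\omega(x)-\epsilon\omega(y)|\le\lambda|x-\epsilon y|$ for $\epsilon=\pm1$, and $|\omega(x)|\le\lambda|x|$. Each term of (6) involves one block of $X$, which is a probability distribution, so these inequalities apply term by term. With (8) they give $T(Z)\le4\lambda^2$.

If $\omega$ is even, then $|\omega(x)-\omega(y)|\le\lambda|x-\epsilon y|$, which gives $\overline T(Z)\le4\lambda^2$. Also $\|Z_u\|\le\lambda\|[f_u]\|$, so $D(Z)\le\lambda^2D([f])\le4\lambda^2$.

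The same holds for $Z'$. View $(Z,Z')$ as one function on two copies of $V$. Then $A(Z,Z')\le16\lambda^2$, where $A$ is block diagonal and each block is $T$ or $\overline T+D$. This matrix does not depend on $X$, and $d(A)\le4d(T)$ by Lemma 3.

We pass to scalars by Gaussian projection and truncation, as in the usual proof of Grothendieck's inequality. Let $z_u=\langle\zeta,Z_u\rangle$ and $z'_u=\langle\zeta,Z'_u\rangle$ for a standard Gaussian vector $\zeta$. Then $\langle Z_u,Z'_v\rangle=\mathbf E_\zeta z_uz'_v$. Consider the event
$$A(z,z')\le16\lambda^2s^2,\qquad |z_u|\le s\|Z_u\|,\quad|z'_u|\le s\|Z'_u\|\quad\text{for all }u.$$
The first quantity is a nonnegative Gaussian quadratic form with mean at most $16\lambda^2$. So the event fails with probability at most $\sqrt2e^{-s^2/4}+4ne^{-s^2/2}$, which is at most $m^{-2}$ for $s=C\sqrt\Lambda$. By Cauchy–Schwarz, its complement contributes $O(1)$ to $\sum_i\sigma_ia_i'\mathbf E_\zeta z_{u_i}z'_{v_i}$.

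On the event, $(z,z')$ lies in the set $\mathcal Z$ of Lemma 1, with $B=4\lambda s$ and $M=(Nm)^{O(1)}$. Also $z_{u_i}z'_{v_i}=F(z_{u_i},z'_{v_i})$, where $F$ multiplies its arguments after clipping them to $[-2s,2s]$. Thus for every $X$ and $\sigma$,
$$\sum_i\sigma_ia_i'\langle Z_{u_i},Z'_{v_i}\rangle\le C+\sup_{(z,z')\in\mathcal Z}\sum_i\sigma_ia_i'F(z_{u_i},z'_{v_i}),$$
where we used that the supremum is nonnegative. The function $F$ is $O(s)$-Lipschitz and bounded by $4s^2$. Lemma 1 gives the required bound. □

### B.3 Comparisons as sums of products

**Lemma 5** *There are functions $\ell_{uv}$ on $[-N,N]^2$, independent of the sample, with*
$$\mathbf I_{\{x\le y\}}\le\ell_{uv}(x,y)\le\mathbf I_{\{x-y<1/2\}}, \tag{9}$$
*such that for every sample*
$$\mathbf E\sup_{X\in\mathcal X}\sum_{i=1}^m\sigma_i\tau_i\,\widetilde{\mathbf E}_X\ell_{u_iv_i}(f_{u_i},f_{v_i})\le C\Lambda^{9/2}\sqrt{d(T)\,m}. \tag{10}$$

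*Proof* Let $\chi$ be the hat function that equals $1$ at $1$, vanishes outside $(1/2,2)$, and is linear on $[1/2,1]$ and $[1,2]$. Let $\mathcal K$ be the set of the $O(\Lambda)$ numbers $K=\pm2^j$ with $2^{-6}\le|K|\le2N$. Put $\chi_K(x)=\chi(x/K)$ and $\chi_0=1-\sum_{K\in\mathcal K}\chi_K$. These functions form a partition of unity.

If $|x|\le N$ and $\chi_K(x/c_u)>0$, then $x\in I_K$, where
$$I_K=\{x:1/2\le x/K\le4\}\quad(K\ne0),\qquad I_0=[-2^{-5},2^{-5}].$$
Define
$$\ell_{uv}(x,y)=\sum_{K,K'\in\mathcal K\cup\{0\}}\chi_K(x/c_u)\,\chi_{K'}(y/c_v)\,\theta_{KK'}(x,y).$$
For (9), it suffices that each $\theta_{KK'}$ obey the same inequalities on $I_K\times I_{K'}$. There are three cases.

(a) If $I_K$ and $I_{K'}$ are disjoint, take $\theta_{KK'}=\mathbf I_{\{x\le y\}}$, which is constant.

(b) If they meet and $KK'=0$, then $|x-y|\le1/4+1/32$ throughout. Take $\theta_{KK'}=1$.

(c) Otherwise $1/8\le K/K'\le8$. Put $z=\operatorname{sign}(K)\ln(x/y)$, which lies in $[-5,5]$, and $w=1/(64|K|)\le1$. Then $x\le y$ exactly when $z\le0$. Since $|x|,|y|\le32|K|$, the inequality $x-y\ge1/2$ implies $z\ge w$. Take $\theta_{KK'}=\vartheta(z)$, where $\vartheta$ is continuous and $4\pi$-periodic, equals $1$ on $[-5,0]$ and $0$ on $[w,5]$, and is linear on the two remaining arcs.

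The left side of (10) is subadditive, so we bound the terms separately. Put $\Psi=\Lambda^{5/2}\sqrt{d(T)m}$.

In cases (a) and (b), expand $\chi_0$. This gives $O(\Lambda^2)$ signed terms of the forms $1$, $\chi_K(\bar f_u)$, $\chi_K(\bar f_v)$ and $\chi_K(\bar f_u)\chi_{K'}(\bar f_v)$, with $K,K'\in\mathcal K$. Constants contribute zero. A single factor is a product at one vertex, because $\chi_K(x)=\chi_K(x)\min\{1,2^7|x|\}$. Lemma 4 with $\lambda=2^7$ bounds the total by $C\Lambda^2\Psi$.

Case (c) has $O(\Lambda)$ pairs $(K,K')$. Over one period, $\vartheta$ has variation $2$ and $\vartheta'$ has variation $O(|K|)$. Hence
$$\vartheta(z)=\sum_{t\in\frac12\mathbb Z}b_te^{\mathrm itz},\qquad|b_0|\le1,\qquad|b_t|\le C\min\{1/|t|,\ |K|/t^2\}\quad(t\ne0).$$
With $t'=t\operatorname{sign}K$, frequency $t$ contributes the term
$$b_t\,(c_u/c_v)^{\mathrm it'}\cdot\chi_K(\bar f_u)|\bar f_u|^{\mathrm it'}\cdot\chi_{K'}(\bar f_v)|\bar f_v|^{-\mathrm it'}.$$
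The normalization appears only as a phase that does not depend on $X$. The last two factors have Lipschitz constants $O(1+|t|/|K|)$. By Lemma 4, the frequencies $|t|\le Nm$ contribute at most
$$C\Psi\sum_{|t|\le Nm}|b_t|\,(1+|t|/|K|)\le C\Lambda\Psi.$$
The remaining frequencies contribute at most $m\sum_{|t|>Nm}|b_t|\le C$. Summing over $(K,K')$ proves (10). □

*Proof of Theorem 2* Fix $f\in\mathcal F$, and round each score to the nearest point of $\mathcal A$. The rounding error $e$ has $\|e\|_\infty\le1/(4N)$, so $S(e)\le1/16$. The rounded function thus has energy at most $25/16$, and it defines a rank-one matrix in $\mathcal X$. Every margin of at least $1$ remains at least $1/2$. Hence the value attained in (2) is at most
$$\frac1m\sum_i\tau_i\mathbf I_{\{f_{u_i}-f_{v_i}<1\}}+\frac1m.$$

Let $X$ be the computed matrix. By (9), $\mathrm{er}(\hat\rho)\le\mathbf E_{\mathcal D}[\tau\,\widetilde{\mathbf E}_X\ell_{uv}(f_u,f_v)]$. Also by (9), the empirical version of this expectation is at most the value attained in (2). By symmetrization and (10), the expected supremum over $\mathcal X$ of the expectation minus its empirical version is at most $C\Lambda^{9/2}\sqrt{d(T)/m}$. Take expectations, take the infimum over $f$, and use $d(T)\le\Delta\,d(S)$. □

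## Appendix C: Proof of Theorem 3

Use $2m$ labeled vertices to form $m$ preferences, and compute $\hat\rho$. Draw a random tournament $\rho_0$ with mean $\hat\rho$, and write $u\to v$ if $\rho_0(u,v)=1$. Let $\mu$ be the distribution of the vertices, and let $\bar y_v=\mathbf E[y\mid v]$. For every rule,
$$\mathrm{er}(\rho)=\tfrac12\mathbf E|y-y'|-\tfrac12\sum_{u,v}\mu_u\mu_v(\bar y_u-\bar y_v)\rho(u,v). \tag{11}$$

Maintain an ordered partition of $V$, starting from a single block, and use the remaining $m$ sample vertices as pivots. A pivot $w$ in a block $A$ replaces it by
$$A_w^+=\{u\in A:u\to w\},\qquad\{w\},\qquad A_w^-=\{v\in A:w\to v\},$$
in that order. After $j$ pivots, let $\rho_j$ follow the order between blocks and follow $\rho_0$ within blocks.

A pivot $w$ reverses the pair $u,v$ exactly when $u\to w\to v\to u$ is a cycle inside a block. By (11), this changes the error by $-2\mu_u\mu_v(\bar y_u-\bar y_v)$. The pivot is $w$ with probability $\mu_w$, so the contributions of the three rotations of each cycle cancel in expectation. Hence $\mathbf E\,\mathrm{er}(\rho_m)=\mathbf E\,\mathrm{er}(\hat\rho)$.

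Let $\hat f$ rank the final blocks in order, with ties inside blocks. Let $\Phi_j=\sum\mu(A)^2$, summed over the blocks with at least two vertices after $j$ pivots. Then $\mathrm{er}(\hat f)\le\mathrm{er}(\rho_m)+\Phi_m/2$.

Among three draws from a block, at most two can beat both others or lose to both others. Therefore
$$\sum_{w\in A}\mu_w\big(\mu(A_w^+)^2+\mu(A_w^-)^2\big)\le\tfrac23\mu(A)^3.$$
Each pivot thus reduces $\Phi_j$ by at least $\frac13\sum\mu(A)^3\ge\Phi_j^2/3$ in conditional expectation. By Jensen's inequality, $\mathbf E\Phi_{j+1}\le\mathbf E\Phi_j-(\mathbf E\Phi_j)^2/3$. It follows that $\mathbf E\Phi_m\le3/m$, which is absorbed in (3). □

## Appendix D: Proofs of Theorems 4 and 5

### D.1 The tractable cases

*Local families.* Each form in $\mathcal Q$ has the same null space as the sum of the squares of its defining equations. The two forms are therefore within constant factors of each other. So every regularizer in the family is $\Delta$-pairwise, with $\Delta$ depending only on $\mathcal Q$, and Theorem 2 applies.

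*Spectral families.* Let $S=b\,r(\widetilde L)$ and $r_1=\min\{br,N\}+N^{-3}$. Then $r_1(\widetilde L)=S+N^{-3}I$. Put $\Gamma=C_\varepsilon(2N^4)^\varepsilon$. By (4), for $0<s<t\le1$,
$$r_1(t)/r_1(s)\le\min\{C_\varepsilon(t/s)^{1+\varepsilon},\ 2N^4\}\le\Gamma\,t/s.$$
The function $r_2(x)=\inf_{0<s\le1}r_1(s)(1+x/s)$ is nonnegative, nondecreasing and concave. It satisfies $r_1/\Gamma\le r_2\le2r_1$ on $(0,1]$.

Let $\lambda_j$ be the positive eigenvalues of $\widetilde L$. Interpolating linearly through the origin and the points $(\lambda_j,r_2(\lambda_j))$ shows that $r_2(x)=\sum_ja_j\min\{x,\lambda_j\}$ at these eigenvalues, with all $a_j\ge0$. As in Bochner subordination, we pass to a mixture of resolvents:
$$r_3(x)=r_1(0)+\sum_ja_j\frac{\lambda_jx}{x+\lambda_j}.$$
Each fraction lies between $\frac12\min\{x,\lambda_j\}$ and $\min\{x,\lambda_j\}$. So $r_1/(2\Gamma)\le r_3\le3r_1$ on the whole spectrum.

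By (5), the matrix $\widetilde L(\widetilde L+\lambda_jI)^{-1}=I-\lambda_j(\widetilde L+\lambda_jI)^{-1}$ has nonpositive off-diagonal entries. The same is then true of the positive definite matrix $T_0=r_3(\widetilde L)/3$, which is pairwise by Lemma 2. Thus $S$ is $6\Gamma$-pairwise. Since $\varepsilon$ is arbitrary, Theorem 2 gives tractability. □

### D.2 The reduction

The constants below may depend on the family and on $\delta$. Let $\eta=\delta^2/20$ and $q=\lceil\sqrt{2k\ln(2/\eta)}\rceil$. Take $k$ large enough that the Hypothesis applies and $q<\min\{1,\delta c_0\}\,k$.

Following Daniely (2016), interpolate the parity of $z\in\{\pm1\}^k$ as a function of $\sum_az_a$, on the at most $q+1$ possible values of this sum in $[-q,q]$. Expanding gives a polynomial $\sum_{j=1}^J\pi_j\prod_{a\in A_j}z_a$, where $A_1,\dots,A_J$ are the subsets of $\{1,\dots,k\}$ of size at most $q$. By Hoeffding's inequality, it equals the parity with probability at least $1-\eta$ for uniform $z$.

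A *hub* is an index $j$ together with a tuple $(i_a)_{a\in A_j}$ of variable indices. There are $H=O(\nu^q)$ hubs. Each tuple $e$ determines hubs $b_1(e),\dots,b_J(e)$ by restriction. Given the secret $x$, assign to the hub $b=(j,(i_a))$ the value $\xi_b=\pi_j\prod_ax_{i_a}$, and put $p_e=\sum_j\xi_{b_j(e)}$. In the planted case, $\Pr(p_e\ne y_e)\le2\eta$.

**Lemma 6** *Suppose that polynomial-size circuits construct, from the tuples alone, an instance $(S,N)$ of the family with $N\le P^{O(1)}$ and $n=O(P)$, containing a separate vertex $v_e$ for each tuple. Suppose that $d(S)=O(H)$, and that for every secret some $f\in\mathcal F$ has $f(v_e)=p_e$ for all $e$. Then, under the Hypothesis, the family is intractable.*

*Proof* For large $\nu$ we have $d(S)\le n^\delta$. Label $v_e$ by $(1+y_e)/2$, and sample these labeled vertices uniformly. Run the learner with $m=\lceil n^{1-\delta}\rceil=o(P)$. Compute the error of its output, and accept with that probability.

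In the null case, each pair of distinct unsampled vertices has expected loss $1/4$. So the acceptance probability is at least $1/4-o(1)$. By the Hypothesis, the same holds in the planted case.

In the planted case, $f$ has margin $2$ on every pair with different labels for which both values $p_e$ are correct. Hence $\mathbf E\,\mathrm{opt}\le4\eta$, and $\mathrm{opt}\le\delta$ with probability at least $1-\delta/5$. Since errors are at most $1$, some instance with $\mathrm{opt}\le\delta$ has expected error at least $1/4-\delta/5-o(1)$. □

### D.3 Intractable local families

Let $Q\in\mathcal Q$ violate the condition of Theorem 4. Choose a set $\mathcal I$ of coordinates that freely parametrizes its null space. That space is then defined by equations $z_o=\sum_{i\in\mathcal I}\alpha_{oi}z_i$ for $o\notin\mathcal I$, and $Q$ is within constant factors of the sum of their squared residuals. By assumption, the equation of some coordinate $o$ has two nonzero coefficients. Call them $\alpha$ and $\beta$, at coordinates $1$ and $2$.

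Create a vertex for each hub, and $|\mathcal I|-2$ auxiliary vertices. For each tuple $e$, put $t_1=b_1(e)$, and for $j=2,\dots,J$ add a copy of $Q$ with unit weight as follows:

- coordinates $1$ and $2$ are placed at $t_{j-1}$ and $b_j(e)$;
- the other coordinates in $\mathcal I$ are placed at the auxiliary vertices;
- the coordinates outside $\mathcal I$ are placed at new vertices, and $t_j$ is the one for $o$.

Let $v_e=t_J$, and let $S$ be the sum of all the copies. Both $n$ and $\|S\|$ are $O(P)$.

Any values at the hubs, with zeros at the auxiliary vertices, extend to a function with $S(f)=0$. It satisfies $f(v_e)=\sum_j\gamma_jf(b_j(e))$, where $\gamma_1=\alpha^{J-1}$ and $\gamma_j=\alpha^{J-j}\beta$ for $j\ge2$. Giving each hub $b$ of index $j$ the value $\xi_b/\gamma_j$ yields $f(v_e)=p_e$ and $\|f\|_\infty=O(1)$.

Let $U$ consist of the hubs and the auxiliary vertices. If $f|_U=0$ and $S(f)\le1$, then every residual is $O(1)$. Induction along the chains, which have constant length, gives $\|f\|_\infty=O(1)$. Thus $d(S)\le H+O(1)$, and Lemma 6 applies with $N=O(P)$. This proves Theorem 4. □

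### D.4 Intractable spectral families

Suppose that (4) fails for some $\varepsilon>0$. Then for every $R>1$ there are $r\in\mathcal R$ and $0<s<t\le1$ with
$$t\le Rs,\qquad r(t)>R^{1+\varepsilon}r(s). \tag{12}$$
Indeed, if this failed for some $R$, iterating the opposite inequality would give (4) with $C_\varepsilon=R^{1+\varepsilon}$. We choose $R=P^{O(1)}$ below, and hardwire $s,t$ and the needed values of $r$ into the circuit.

The vertices are the $H$ hubs and the $P$ vertices $v_e$. Let $\Xi$ be the $P\times H$ matrix whose row $e$ has entries $1/J$ at $b_1(e),\dots,b_J(e)$ and zeros elsewhere. Then $\Xi\mathbf 1=\mathbf 1$ and $\|\Xi\|^2\le P$. Put
$$\alpha=(2RHP)^{-1/2},\qquad Y=\begin{pmatrix}I\\ \alpha\Xi\end{pmatrix},\qquad\Pi=Y(Y^TY)^{-1}Y^T,\qquad h=\frac{Y\mathbf 1}{\|Y\mathbf 1\|_2}.$$
Here $\Pi$ is the orthogonal projection onto the range of $Y$, and $h$ has positive entries.

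The matrix $(Y^TY)^{-1}$ is within $\alpha^2P$ of $I$ in norm, so all its entries are at least $-\alpha^2P$. Since $Y$ has nonnegative entries and $\|Y\mathbf 1\|_2^2\le2H$, we get $\Pi_{uv}\ge-h_uh_v/R$. By (12), the symmetric matrix
$$\Omega=(1-t)I+(t-s)\Pi+s\,hh^T$$
therefore has positive entries. Also $\Omega h=h$.

The graph with weights $h_u\Omega_{uv}h_v$ has degrees $h_u^2$, so its normalized Laplacian is $\widetilde L=I-\Omega$. This has eigenvalue $0$ on $h$, eigenvalue $s$ on the orthogonal complement of $h$ in the range of $\Pi$, and eigenvalue $t$ on the null space of $\Pi$. Take $S=r(\widetilde L)/r(t)$. Then $I-\Pi\preceq S\preceq I$.

If $f$ vanishes on the hubs, then
$$f^T\Pi f\le\|Y^Tf\|_2^2\le\alpha^2P\|f\|_2^2\le\tfrac12\|f\|_2^2.$$
So $S(f)\ge\|f\|_2^2/2$, and $d(S)\le H+2$.

Finally, let $f=(J/\alpha)Y\xi$. Then $f(v_e)=p_e$, and $\|f\|_2^2\le C_1RH^2P$ for a constant $C_1>1$ that does not depend on $R$. Since $f$ is in the range of $\Pi$, (12) gives
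$$S(f)\le\frac{r(s)}{r(t)}\|f\|_2^2\le C_1H^2PR^{-\varepsilon}.$$
With $R=(C_1H^2P)^{1/\varepsilon}$, we obtain $f\in\mathcal F$ for a suitable $N=P^{O(1)}$ that does not depend on the secret. Lemma 6 completes the proof of Theorem 5. □

## References

Agarwal, S. (2006). Ranking on graph data. In *Proceedings of ICML*.

Agarwal, S. (2010). Learning to rank on graphs. *Machine Learning*, *81*, 333–357.

Ailon, N., & Mohri, M. (2010). Preference-based learning to rank. *Machine Learning*, *80*, 189–211.

Alekhnovich, M. (2003). More on average case vs approximation complexity. In *Proceedings of FOCS*.

Avena, L., & Gaudillière, A. (2018). Two applications of random spanning forests. *Journal of Theoretical Probability*, *31*.

Barak, B., & Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. In *Proceedings of COLT*.

Beurling, A., & Deny, J. (1958). Espaces de Dirichlet. I. Le cas élémentaire. *Acta Mathematica*, *99*, 203–224.

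Boman, E. G., Chen, D., Parekh, O., & Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, *405*, 239–248.

Chung, F. R. K. (2005). Laplacians and the Cheeger inequality for directed graphs. *Annals of Combinatorics*, *9*, 1–19.

Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics*, *36*, 844–874.

Cohen, W. W., Schapire, R. E., & Singer, Y. (1999). Learning to order things. *Journal of Artificial Intelligence Research*, *10*, 243–270.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. In *Proceedings of STOC*. arXiv:1505.05800.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. In *Advances in neural information processing systems* (Vol. 26).

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

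Duchi, J., Mackey, L., & Jordan, M. I. (2010). On the consistency of ranking algorithms. In *Proceedings of ICML*.

Goreinov, S. A., & Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, *280*.

Hazan, E., Kale, S., & Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. In *Proceedings of COLT*. arXiv:1204.0136.

Herbster, M., Pasteris, S., & Tse, L. (2020). Online matrix completion with side information. In *Advances in neural information processing systems* (Vol. 33). arXiv:1906.07255.

Kondor, R. I., & Lafferty, J. (2002). Diffusion kernels on graphs and other discrete structures. In *Proceedings of ICML*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Proceedings of ALT*.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*.

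Rakhlin, A., & Sridharan, K. (2015). Hierarchies of relaxations for online prediction problems with evolving constraints. In *Proceedings of COLT*.

Saha, A., Shivanna, R., & Bhattacharyya, C. (2019). How many pairwise preferences do we need to rank a graph consistently? In *Proceedings of AAAI*. arXiv:1811.02161.

Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, *40*, 1623–1646.

Smola, A. J., & Kondor, R. (2003). Kernels and regularization on graphs. In *Proceedings of COLT*.

Zhou, X., & Belkin, M. (2011). Semi-supervised learning by higher order regularization. In *Proceedings of AISTATS*.
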